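# Sharp Complexity Thresholds for a Graph-Partitioning Based Continuous Clustering Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering model of Liu, Liu, Ng and Zhang removes edges from a similarity graph on $n$ points and chooses the number of clusters by itself. It needs only an overestimate $d$ of that number and a balancing parameter $\beta$. For fixed $d$, the model combines two tractable tasks, an eigenvalue problem and a minimum cut problem. We ask for which $\beta$ the combination is tractable, and we find two sharp transitions. For every fixed $d\ge2$, the model without must-link constraints is solvable in polynomial time for $\beta=c/n^2$ with $c<\pi^2/2$ and for constant $\beta>1/2$. It is strongly NP-hard between these thresholds. At the recommended value $\beta=(d-1)/n$, it is NP-hard even to distinguish whether the global minimizers have one cluster or $d$ clusters of linear size.

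## 1. Introduction

Graph-based clustering represents a dataset by a similarity matrix $A$ and looks for weakly connected groups of vertices. Spectral clustering does so through the lowest eigenvectors of the Laplacian $\mathcal L(A)=\mathrm{Diag}(A\mathbf 1)-A$, and it must be told the number of clusters. To remove this requirement, Liu, Liu, Ng and Zhang [7] proposed the model

$$
\min_{Z,H}\ f(Z,H):=\operatorname{tr}\big(H^\top\mathcal L(A\circ Z)H\big)-\beta\operatorname{tr}(\bar AZ)\quad\text{s.t.}\quad Z\in\mathcal S_A^n\cap[0,1]^{n\times n},\ \ H^\top H=I_d. \tag{CP}
$$

Here $\mathcal S^n_A$ consists of the symmetric matrices supported on the support of $A$. The matrix $\bar A$ is $A$ with the entries in a must-link set $\mathcal J$ multiplied by $p\ge1$. The clusters are the connected components of the support of $Z$.

Two extreme regimes are analyzed in [7]. For $\beta>1$ no edge is removed, and for $\beta$ below a bound depending on $A$ the model computes a minimum $d$-cut. The latter task takes polynomial time for fixed $d$ [5]. In neither regime does the model select the number of clusters. For intermediate values, such as the recommended $\beta=(d-1)/n$, the algorithm of [7] finds a blockwise minimizer, and the complexity of finding a global one is not determined.

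Hardness is known for several neighboring problems. Mosk-Aoyama [8] proved it for adding edges to maximize the algebraic connectivity. Alexeev and Ward [1] proved it for inverse problems with a truncated quadratic penalty, which is the kind of penalty obtained by eliminating $Z$ from (CP). Closest to one of our steps, Etesami [3] proved that removing a limited number of edges to maximize an effective resistance is strongly NP-hard. These problems have a budget or a general linear operator in their input, and (CP) has neither. Its price for an edge is tied to the weight of that edge, and an ordinary minimum $d$-cut makes its spectral term vanish. A reduction must therefore compete with an easily computed solution.

In this paper, we ask for which $\beta$ problem (CP) can be solved globally. For every fixed $d\geq 2$ and $\mathcal J=\emptyset$, the answer is as follows.

| Balancing parameter | Complexity of (CP) |
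|---|---|
| $\beta<1-\cos(\pi/n)=\frac{\pi^2}{2n^2}-O(n^{-4})$ | polynomial |
| $(1+n^{-1/2+\epsilon})\frac{\pi^2}{2n^2}\le\beta\le\frac12+n^{-\epsilon}$ | strongly NP-hard |
| $\beta\ge\frac12+\epsilon$ | polynomial |

The first row follows quickly from an inequality of Fiedler [4], and the last from a counting argument. Our main contribution is the middle row, which reaches both thresholds. We also show that the number of clusters is itself hard to compute. To our knowledge, no hardness result for (CP) was previously available for fixed $d$.

### 1.1. Notations

The matrix $A$ is symmetric, nonnegative and rational, with zero diagonal. It defines a graph $G$ with edge set $E$ and weights $w$, and $\bar A$ defines weights $\bar w$. As in [7], $d<n$ and $G$ has at most $d$ components. For $F\subset E$, we write $w(F)$ for its total weight and $G-F$ for the graph with $F$ removed. The eigenvalues of $\mathcal L(G)$ are $\lambda_1(G)\le\lambda_2(G)\le\cdots$, and $\sigma_j(G)=\lambda_1(G)+\dots+\lambda_j(G)$. The rows of $H$ are $h_i$, the all-ones vector is $\mathbf 1$, and matrix norms are spectral. Throughout,

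$$\tau:=2\beta .$$

The Laplacian *grounded* at a vertex $o$ is the matrix $\mathcal L_o$ obtained by deleting row and column $o$. We use the following standard facts about the effective resistance $R_{uv}$ in a connected graph:

- $(\mathcal L_o^{-1})_{vv}=R_{ov}$;
- $(x_u-x_v)^2\le R_{uv}\,x^\top\mathcal Lx$, with equality if $x$ is harmonic off $\{u,v\}$;
- $R_{uv}$ is at most the sum of the reciprocal weights along any $u$–$v$ path.

The integer $d\ge2$ and the rational $p\ge1$ are fixed. The parameter $\beta=\beta(n)$ is a positive rational computable in time polynomial in $n$. *Strongly* NP-hard means NP-hard for integer weights bounded by a polynomial in $n$. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

### 1.2. Organization

Section 2 states the results and settles the tractable cases. Section 3 gives the reduction, and Section 4 discusses what remains open. The technical lemmas are proved in the appendices.

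## 2. The complexity of the continuous model

### 2.1. Model reformulation

The objective of (CP) can be written as

$$
f(Z,H)=\sum_{\{i,j\}\in E}Z_{ij}\big(A_{ij}\|h_i-h_j\|^2-\tau\bar A_{ij}\big). \tag{2.1}
$$

As observed in [7], the fractional entries of a global minimizer have zero coefficients. Raising them to $1$ changes neither the value nor the clusters. For binary $Z$ with zero set $F\subset E$, Ky Fan's principle gives $\min_Hf(Z,H)=\Phi(F)-\tau\bar w(E)$, where

$$
\Phi(F):=\sigma_d(G-F)+\tau\,\bar w(F).
$$

We call $F$ *optimal* if it minimizes $\Phi$. The clusterings given by global minimizers of (CP) are thus exactly the component partitions of $G-F$ for optimal $F$. To *solve* (CP) is to find an optimal $F$.

### 2.2. Model analysis

We begin with the tractable regimes.

**Theorem 2.1.** *(a) If $p\beta<1-\cos(\pi/n)$, then the optimal sets are the minimum $d$-cuts for the weights $\bar w$, and (CP) is solvable in polynomial time.*

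*(b) If $\beta>1/2$, then every optimal set has at most $4d^2/(2\beta-1)$ edges. Problem (CP) is solvable in time $n^{O(d^2/(2\beta-1))}$ times a polynomial in the input length.*

*Proof.* (a) Fiedler's inequality [4] states that a weighted graph on $q\geq2$ vertices with minimum cut weight $c$ has $\lambda_2\ge2(1-\cos(\pi/q))\,c$. Suppose that $G-F$ has $k<d$ components. Then $\lambda_{k+1}(G-F)=\lambda_2(G')$ for one of them, $G'$. Removing a minimum cut of $G'$, of weight $c$, costs at most $\tau pc<\lambda_2(G')$. It makes $\lambda_{k+1}$ zero and increases no eigenvalue, so $F$ is not optimal. On sets that leave at least $d$ components, $\Phi=\tau\bar w$. This can be minimized in polynomial time for fixed $d$ [5].

(b) Let $F$ be optimal and let $H$ be a corresponding minimizer. By (2.1), every $\{i,j\}\in F$ has $\|h_i-h_j\|^2\ge\tau>1$, so one of its endpoints has $\|h_i\|^2>1/4$. There are fewer than $4d$ such vertices, since $\sum_i\|h_i\|^2=d$.

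Suppose that $k$ edges of $F$ meet at one vertex. The unweighted star they form has largest Laplacian eigenvalue $k+1$, and its other eigenvalues are at most $1$. Ky Fan's principle gives $\tau k\le k+d$, so $k\le d/(\tau-1)$. This proves the bound on $|F|$.

We can now enumerate the candidates. Each $\Phi(F)$ is the least eigenvalue of a rational matrix of order $\binom nd$, namely a shift of the $d$-th additive compound of $\mathcal L(G-F)$. Such algebraic numbers can be compared exactly in polynomial time. ∎

The next two theorems are proved in Section 3.

**Theorem 2.2.** *Let $0<\epsilon<1/2$, and suppose that for all large $n$*

$$
(1+n^{-1/2+\epsilon})\frac{\pi^2}{2n^2}\le\beta\le\frac12+n^{-\epsilon}. \tag{2.2}
$$

*The following statements hold even when $\mathcal J=\emptyset$.*

*(a) Solving (CP) is strongly NP-hard.*

*(b) If also $\beta\le1/2-1/n$, then it is strongly NP-hard to distinguish instances whose global minimizers all have $d$ clusters from instances whose global minimizers all have fewer.*

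**Theorem 2.3.** *Let $\epsilon>0$, and suppose that $n^{-4/3+\epsilon}\le\beta\le n^{-\epsilon}$ for all large $n$. Put $n_0=\lfloor\min\{1/(8\beta),\,n/(2d)\}\rfloor$. For connected graphs with $\mathcal J=\emptyset$, it is strongly NP-hard to distinguish the following cases:*

*(a) every global minimizer has one cluster;*

*(b) every global minimizer has $d$ clusters, each with at least $n_0$ points.*

**Remark 2.1.** For the recommended value $\beta=(d-1)/n$, we have $n_0=\lfloor n/(8d-8)\rfloor$. The two cases then differ on a constant fraction of the data.

**Corollary 2.4.** *Let $c>0$ be rational, and allow must-link constraints. Problem (CP) is strongly NP-hard for $\beta=c/n^2$ with $pc>\pi^2/2$, for $\beta=c/n$, and for $\beta=c\le1/2$. It is solvable in polynomial time for $\beta=c/n^2$ with $pc<\pi^2/2$ and for $\beta=c>1/2$.*

*Proof.* Taking $\mathcal J=E$ has the effect of replacing $\beta$ by $p\beta$. Apply Theorems 2.1 and 2.2, and treat bounded $n$ by enumeration. ∎

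**Remark 2.2.** The upper bounds on $\beta$ in Theorem 2.2 are essentially optimal. If $\beta\ge1/2+n^{-o(1)}$, then Theorem 2.1(b) solves instances with polynomial weights in time $\exp(n^{o(1)})$. Strong NP-hardness would then contradict the exponential time hypothesis. As for part (b), a test with an indicator vector gives $\lambda_2(G)\le\frac n{n-1}w(F)$ for every disconnecting set $F$. So for $d=2$ and $\beta>\frac12+\frac1{2(n-1)}$, a connected graph is never split.

## 3. A reduction from the maximum cut problem to (CP)

In this section, we build graphs in which two options nearly tie. One is to cut a few bridges. The other is to keep the graph connected and lower its eigenvalues by removing some light edges. The best gain from the second option will be determined by a maximum cut.

### 3.1. Reduction framework

Let $\Gamma$ be a cubic graph on $\{1,\dots,m\}$. Write $\mathrm{cut}(S)$ for the number of its edges leaving $S$, and put $K^*=\max_S\mathrm{cut}(S)$. Given an integer $1\le K\le3m/2$, it is NP-hard to decide whether $K^*\ge K$ [9, 2]. By taking an even number of disjoint copies, we may assume that $m$ is large and that the maximum is attained with $|S|=m/2$.

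We set $\mathcal J=\emptyset$ and $n=m^C$, where $C$ is a sufficiently large integer depending on $\epsilon$. Asymptotic notation refers to $m\to\infty$ and is uniform in $\Gamma$, $K$ and the removed edges.

**Definition 3.1.** Let each edge of $G$ be labelled *light* or *heavy*, and put

$$
\Psi_j=\min\{\sigma_{j+1}(G-F)+\tau w(F):\ F\text{ consists of light edges}\}.
$$

We call $G$ an *$r$-encoding* with margin $\Delta>0$ if there is $T>0$ such that:

(i) the heavy edges form a connected spanning subgraph and have weight at least $w_0:=T/\tau$, and $r$ of them, the *switches*, are bridges of $G$ of weight exactly $w_0$;

(ii) $\big|\Psi_j-j\big(T+\Delta(K-\tfrac12-K^*)\big)\big|<\Delta/4$ for $j=1,\dots,r$.

**Lemma 3.2.** *Let $G$ be an $r$-encoding, let $d=r+1$, and let $F$ be optimal. If $K^*\ge K$, then $G-F$ is connected. If $K^*<K$, then $F$ consists of $r$ heavy edges of weight $w_0$, and $G-F$ has $r+1$ components.*

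*Proof.* Let $F$ contain $h$ heavy edges, and let $F'$ be its light part. If $h>r$, then $\Phi(F)>rT$. If $h\le r$, interlacing gives $\lambda_{i+h}(G-F)\ge\lambda_i(G-F')$, so

$$\Phi(F)\ge hT+\Psi_{r-h},\qquad\text{where }\Psi_0=0.$$

Suppose that $K^*\ge K$. By (ii), $hT+\Psi_{r-h}>\Psi_r$ for $1\le h\le r$, and in particular $rT>\Psi_r$. Since $\Phi(F)\le\Psi_r$, we get $h=0$. Hence $G-F$ is connected.

Suppose that $K^*<K$. By (ii), $hT+\Psi_{r-h}>rT$ for $h<r$. Removing the switches has value $rT$, so $h=r$ and $\Phi(F)\le rT$. This forces $w(F)=rw_0$ and $\sigma_{r+1}(G-F)=0$, and the claim follows. ∎

**Remark 3.1.** In each construction below, the left side of (ii) is $o(\Delta)$, and both $1/\Delta$ and the weights are $n^{O(1)}$. The weights may be irrational, but they can be approximated to any inverse polynomial accuracy in polynomial time.

Choose an integer $Q\asymp n^3/\Delta$ and move each weight by at most $1/Q$ to a positive multiple of $1/Q$. Give all switches the same value, and raise any heavy weight that falls below it to that value. Then (i) is preserved, while $T$, the $\Psi_j$ and all values of $\Phi$ change by $O(n^2/Q)=o(\Delta)$. Multiplying by $Q$ yields polynomially bounded integer weights without changing the optimal sets. It therefore suffices to work with real weights.

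### 3.2. Intermediate values of $\beta$

We first encode $K^*$ in an effective resistance. We then attach a long path, which converts that resistance into an eigenvalue. The two lemmas needed for this are proved in Appendix A.

**Lemma 3.3.** *Let $\omega>0$ satisfy $\tau/\omega\ge m^{12}$. There is an explicit graph $\mathcal N$ with terminals $s,t$ and $\nu\asymp m^8\sqrt{\tau/\omega}$ vertices, whose heavy edges have weight $1$ and form a connected spanning subgraph, with the following property. If $R(F)\le\nu$ denotes the $s$–$t$ resistance of $\mathcal N-F$, then*

$$
\min_{F\ \mathrm{light}}\{\tau w(F)-\omega R(F)\}=-\omega R_0-\Delta\,(K^*+o(1)) \tag{3.1}
$$

*for explicit numbers $R_0\in[0,\nu]$ and $\Delta\asymp m^{-15}\omega\nu$.*

**Lemma 3.4.** *For $R>0$, let $\chi(\ell,R)$ be the norm of the matrix $(R+\min\{i,j\})_{i,j=1}^\ell$. Then*

$$
\chi(\ell,R)=\max_{y\ne0}\frac{\sum_{i=1}^\ell y_i^2}{y_0^2/R+\sum_{i=1}^\ell(y_i-y_{i-1})^2}=\frac4{\pi^2}(\ell^2+2\ell R)+O(\ell+R^2).
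$$

We also use the following standard bounds for a positive semidefinite block matrix $X$:

$$
\|X_{11}\|\le\|X\|\le\|X_{11}\|+\operatorname{tr}X_{22}. \tag{3.2}
$$

**Proposition 3.5.** *If $n^{-4/3+\epsilon}\le\beta\le n^{-\epsilon}$, there is a $(d-1)$-encoding on $n$ vertices. Its switches are its only heavy edges of weight $w_0$, and removing them leaves components of size at least $n_0$.*

*Proof.* Put $r=d-1$, $\ell=\lceil3/\sqrt\tau\rceil$, $\Lambda=\pi^2/(4\ell^2)$ and $\omega=2\Lambda/\ell$. Since $\tau/\omega\asymp\ell$, Lemma 3.3 applies, with $\nu\asymp m^8\sqrt\ell=o(\ell)$ and $\Delta\asymp m^{-7}\Lambda/\sqrt\ell$. Set

$$T=\Lambda-\omega R_0-\Delta(K-\tfrac12).$$

Then $T\sim\Lambda$ and $w_0\to\pi^2/36<1$. Attach the following pieces to a vertex $o$:

- $r$ *branches*, each a copy of $\mathcal N$ with $s=o$, together with a unit-weight path $t,v_1,\dots,v_\ell$;
- $r$ unit-weight stars on $n_0$ vertices, each with its center joined to $o$ by a switch;
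- unit-weight pendant vertices, bringing the total number of vertices to $n$.

The stars use at most $n/2$ vertices and the branches use $o(n)$, so this is possible. The only light edges are those in the copies of $\mathcal N$. It remains to verify (ii).

Remove light sets $F_1,\dots,F_r$ from the branches. The matrix $\mathcal L_o$ is block diagonal, with one block per piece. The inverse of the block of branch $a$ has entries $R(F_a)+\min\{i,j\}$ on $v_1,\dots,v_\ell$, and its other diagonal entries are at most $\nu$. By (3.2) and Lemma 3.4, the least eigenvalue of this block is

$$
\mu_a=\Lambda-\omega R(F_a)+O(\Lambda\nu^2/\ell^2).
$$

The inverse has trace at most $(\frac12+o(1))\ell^2$. Hence the other eigenvalues of the block are at least $\big((\frac12-\frac4{\pi^2}+o(1))\ell^2\big)^{-1}>2\Lambda$. The inverse of a star block has trace at most $2n_0/w_0\le1/(2T)$, and each pendant vertex contributes the eigenvalue $1$. So $\mu_1,\dots,\mu_r$ are the $r$ smallest eigenvalues of $\mathcal L_o$. Let $\mu_{(1)}\le\dots\le\mu_{(r)}$ be these numbers in increasing order.

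Cauchy interlacing gives $\lambda_{i+1}\ge\mu_{(i)}$. Conversely, a vector $y$ supported on the branches satisfies $\|y+c\mathbf 1\|^2\ge(1-O(\ell/n))\|y\|^2$ for every $c$. Applying the min–max principle to the span of $\mathbf 1$ and the first $i$ eigenvectors of $\mathcal L_o$ gives $\lambda_{i+1}\le(1+O(\ell/n))\mu_{(i)}$ for $i\le r$.

The assumed range of $\beta$ makes both errors negligible:

$$
\frac{\Lambda}{\Delta}\Big(\frac{\nu^2}{\ell^2}+\frac\ell n\Big)=O\Big(\frac{m^{23}}{\sqrt\ell}+\frac{m^7\ell^{3/2}}n\Big)=O(m^{23}n^{-\epsilon/4})=o(1).
$$

Thus, up to $o(\Delta)$, the value $\Psi_j$ is obtained by choosing $j$ branches, minimizing $\mu_a+\tau w(F_a)$ in each, and removing nothing from the others. By (3.1),

$$\Psi_j=j(\Lambda-\omega R_0-\Delta K^*)+o(\Delta),$$

which is (ii). ∎

### 3.3. Small values of $\beta$

Near the lower threshold there are too few vertices for the preceding construction. We instead place $\mathcal N$ in the middle of a single path, the extremal graph for Fiedler's inequality. In this subsection and the next, $N:=n-d+2$.

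**Proposition 3.6.** *If $\beta$ satisfies (2.2) and $\beta\le n^{-5/4}$, there is a $1$-encoding on $N$ vertices.*

*Proof.* Put $\Lambda=\pi^2/N^2$ and $\omega=2\Lambda/N$, and write $\tau=(1+\xi)\Lambda$. Then $\xi\ge\frac12n^{-1/2+\epsilon}$. Lemma 3.3 applies, with

$$
\frac\nu N\asymp m^8\sqrt{\frac{1+\xi}N}=O(m^8n^{-1/8}),\qquad\Delta\asymp m^{-15}\Lambda\frac\nu N .
$$

Set

$$T=\Lambda+\omega(\nu-R_0)-\Delta(K-\tfrac12),$$

so that $T\sim\Lambda$. Since $\sqrt{1+\xi}/\xi=O(n^{1/2-\epsilon})$, we have $\nu/N=o(\xi)$. Hence $T\le\Lambda(1+2\nu/N)<\tau$, that is, $w_0<1$. Also $N+1/w_0=O(\nu^2)$.

Let $\ell=\lfloor(N-\nu-1)/2\rfloor$. Attach to $\mathcal N$ two unit-weight paths $s=u_0,u_1,\dots,u_\ell$ and $t=v_0,v_1,\dots,v_\ell$. Join a pendant vertex to $s$ by the switch. If one more vertex is needed, join it to $s$ by a unit-weight edge. All new edges are heavy, and (i) holds.

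Remove a light set $F$, and put $R=R(F)$. For a nonconstant vector $x$, let $\mathcal E=x^\top\mathcal L(G-F)x$ and $c=(x_s+x_t)/2$, and define

$$y_i=\tfrac12(x_{u_i}-x_{v_i}),\qquad z_i=\tfrac12(x_{u_i}+x_{v_i})-c .$$

Then $z_0=0$ and

$$
\mathcal E\ge2\Big[\frac{y_0^2}{R/2}+\sum_{i=1}^\ell(y_i-y_{i-1})^2+\sum_{i=1}^\ell(z_i-z_{i-1})^2\Big]. \tag{3.3}
$$

The $2\ell$ new path vertices contribute $2\sum_{i\ge1}(y_i^2+z_i^2)\le\chi(\ell,R/2)\,\mathcal E$ to $\|x-c\mathbf 1\|^2$. By the resistance bounds, the other vertices contribute $O(\nu^2+1/w_0)\,\mathcal E$. Since $1/\lambda_2=\max_x\min_{c'}\|x-c'\mathbf 1\|^2/\mathcal E$, we obtain $1/\lambda_2\le\chi(\ell,R/2)+O(\nu^2)$.

For the reverse inequality, take $x_{u_i}=y_i=-x_{v_i}$ with $y$ extremal in Lemma 3.4, and extend $x$ harmonically. Then (3.3) is an equality, and $\|x-c'\mathbf 1\|^2\ge2\sum_{i\ge1}y_i^2$ for every $c'$. Hence $1/\lambda_2\ge\chi(\ell,R/2)$.

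Using $2\ell=N-\nu+O(1)$, we conclude that $1/\lambda_2=\pi^{-2}(N^2-2N\nu+2NR)+O(\nu^2)$. Therefore

$$
\lambda_2(G-F)=\Lambda+\omega\nu-\omega R(F)+O(\Lambda\nu^2/N^2).
$$

The error is $O(m^{23}n^{-1/8})\Delta=o(\Delta)$, so (3.1) gives (ii). ∎

### 3.4. Large values of $\beta$

For constant $\beta$, the proof of Theorem 2.1(b) shows that boundedly many vertices cover all removed edges, so a different mechanism is needed. We first encode $K^*$ at the single parameter value $\tau':=1+1/m$, using edges through one vertex. We then transfer that instance to smaller values of $\tau$. The following lemmas are proved in Appendix B. The first is standard perturbation theory.

**Lemma 3.7.** *Let $M,P\succeq0$. Suppose that $M$ is singular, that its nonzero eigenvalues are at least $g$, and that $\|P\|\le b\le g/2$. In blocks with respect to $\ker M\oplus(\ker M)^\perp$,*

$$
\lambda_{\min}(M+P)=\lambda_{\min}(P_{11}-P_{12}M_{22}^{-1}P_{21})+O(b^3/g^2)=\lambda_{\min}(P_{11})+O(b^2/g).
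$$

**Lemma 3.8.** *There is an explicit weighted graph $B$ on $m+1$ vertices with $\|\mathcal L(B)\|\le2$ such that, with $c_0=m^{-5}-m^{-11}/4$,*

$$
\min_F\{\lambda_2(B-F)+\tau'w(F)\}=\tau'\big(c_0-m^{-14}(K^*+o(1))\big).
$$

**Lemma 3.9.** *Let $0<\theta<1$ and $\ell=\lceil2/\theta\rceil$. There is an explicit weighted path $o,v_1,\dots,v_\ell$ with the following properties.*

*(a) Its weights are at least $1/\theta$ and at most a polynomial in $1/\theta$ and $1/(1-\theta)$.*

*(b) The matrix $\mathcal L_o$ has a positive unit eigenvector $\phi$ with eigenvalue $1$ and $\phi_\ell^2=\theta$.*

*(c) The other eigenvalues of $\mathcal L_o$ are at least $1+\theta(1-\theta)^2/(8\ell)$.*

**Proposition 3.10.** *Let $n^{-1/2}\le\beta\le1/2+n^{-\epsilon}$. If $\beta\le1/2-1/n$, there is a $1$-encoding on $N$ vertices. Otherwise there are a connected graph $G$ on $N$ vertices and explicit $T,\Delta$ such that*

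$$
\min_{F\subset E}\{\lambda_2(G-F)+\tau w(F)\}=T+\Delta(K-\tfrac12-K^*)+o(\Delta). \tag{3.4}
$$

*Proof.* Put $\theta=\tau/\tau'$. Then $\theta\ge n^{-1/2}$, and $1-\theta\ge1/(2m+2)$ because $\tau\le1+1/(2m)$. With $\ell$ as in Lemma 3.9, define

$$
g=\min\Big\{\frac{\theta(1-\theta)^2}{8\ell},\frac1n\Big\},\qquad\zeta=\frac{\tau g}{m^{15}N},\qquad\Delta=\frac{\zeta\tau}{m^{14}},\qquad T=1+\zeta\tau c_0-\Delta(K-\tfrac12).
$$

Note that $1<T<1+1/(2m)$.

Form a tree $G_0$ by gluing $m+1$ copies of the path of Lemma 3.9 at $o$. Add pendant vertices at $o$, with weight $2/\theta$, until there are $N$ vertices. If $\beta\le1/2-1/n$, make one of the pendant edges the switch. Its weight $w_0=T/\tau$ lies between $1+2/n$ and $1/\theta$. All these edges are heavy. To obtain $G$, place a light copy of $B$, with weights multiplied by $\zeta$, on the $m+1$ far ends of the paths.

We first describe the low spectrum of $G_0$. Its grounded Laplacian has the eigenvalue $1$ on the span of the copies $\phi^{(0)},\dots,\phi^{(m)}$ of $\phi$, and its other eigenvalues are at least $1+g$. The space

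$$\mathcal K=\Big\{\sum_ia_i\phi^{(i)}:\ \sum_ia_i=0\Big\}$$

is orthogonal to $\mathbf 1$, and $\mathcal L(G_0)$ acts on it as the identity.

Let $y$ be a unit vector orthogonal to $\mathbf 1$ and $\mathcal K$. Let $\bar\phi$ be the normalized sum of the $\phi^{(i)}$. Write $y-y_o\mathbf 1=a\bar\phi+u$, where $u$ vanishes at $o$ and is orthogonal to every $\phi^{(i)}$. Put $z=u+y_o\mathbf 1$. Since $\|y-y_o\mathbf 1\|^2=1+Ny_o^2$, we have

$$
y^\top\mathcal L(G_0)y\ge1+Ny_o^2+g\|u\|^2\ge1+\tfrac g2\|z\|^2 .
$$

Now $y=a\bar\phi+z$ is orthogonal to $\mathbf 1$, and $\mathbf 1^\top\bar\phi\ge1$. Thus $|a|\le\sqrt N\|z\|$ and $1\le(\sqrt N+1)\|z\|$. It follows that $y^\top\mathcal L(G_0)y\ge1+g/(8N)$.

We may therefore apply Lemma 3.7 on $\mathbf 1^\perp$ with $M=\mathcal L(G_0)-I$, kernel $\mathcal K$, gap $g/(8N)$ and $b=2\zeta$. The vector $\sum a_i\phi^{(i)}$ has norm $\|a\|$ and takes the values $\sqrt\theta\,a_i$ at the ends of the paths. Hence every light set $F$ satisfies

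$$
\lambda_2(G-F)=1+\zeta\theta\,\lambda_2(B-F)+O(\zeta^2N/g).
$$

The error is $O(\Delta/m)$. Since $\tau=\theta\tau'$, Lemma 3.8 gives

$$\Psi_1=1+\zeta\tau c_0-\Delta K^*+o(\Delta).$$

If there is a switch, this is (ii). If there is none, removing a heavy edge costs at least $\tau/\theta=\tau'>\Psi_1$, and (3.4) follows. ∎

### 3.5. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.3.* Take the graph of Proposition 3.5, rounded as in Remark 3.1. Since $w_0$ is bounded away from $1$, the switches remain strictly lighter than the other heavy edges. By Lemma 3.2, case (a) holds if $K^*\ge K$. Otherwise the set of switches is the only optimal set, and case (b) holds. ∎

*Proof of Theorem 2.2.* Compute $\beta(n)$. Use Proposition 3.6 if $\beta\le n^{-5/4}$, and Proposition 3.10 if $\beta\ge n^{-1/2}$. In these two cases add $d-2$ isolated vertices, so that $\sigma_d$ of the new graph equals $\sigma_2$ of the old one. In the remaining range use Proposition 3.5 with $\epsilon=1/12$. Round the weights as in Remark 3.1.

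If $\beta\le1/2-1/n$, Lemma 3.2 shows that all global minimizers have fewer than $d$ clusters when $K^*\ge K$, and exactly $d$ otherwise. If $\beta>1/2-1/n$, then by (3.4) we can decide whether $K^*\ge K$ by evaluating $\Phi$ at an optimal set to accuracy $\Delta/4$. Both statements follow. ∎

**Remark 3.2.** In the graph of Proposition 3.5, remove exactly the switches, and let the columns of $H$ be the normalized indicators of the components. The switches have $\|h_i-h_j\|^2\ge1/n_0>\tau$, and all other edges have $h_i=h_j$. By (2.1), this point is a blockwise minimizer. It is a global minimizer if and only if $K^*<K$. So at the recommended $\beta$, it is coNP-hard to decide whether a given blockwise minimizer is global.

## 4. Conclusions and discussions

For every fixed $d\ge2$, model (CP) passes from tractable to strongly NP-hard at $\beta\sim\pi^2/(2pn^2)$, and back at $\beta=1/2$. Below the first threshold it always returns $d$ clusters. Just above it, deciding whether it returns fewer is already NP-hard. Unless P = NP, the blockwise guarantee of [7] cannot be upgraded to a polynomial-time global one at the recommended parameter.

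These are worst-case results about exact minimizers on weighted graphs. They do not settle the complexity for nearest-neighbor similarity matrices, or whether $\Phi$ can be approximated within a constant factor. We also do not know whether the relative width $n^{-1/2+\epsilon}$ of the first transition can be reduced.

## Appendix A. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Put $\eta=m^{-2}$ and $\alpha=1-3\eta$. Start with vertices $s,t$ and $a_i,b_i$ for $1\le i\le m$. The heavy edges are:

- $st$, with weight $m^5$;
- $sa_i$ and $b_it$ for each $i$, with weight $\alpha$;
- $a_ib_j$ and $a_jb_i$ for each edge $ij$ of $\Gamma$, with weight $\eta$.

The light edges are the $a_ib_i$, with weight $1/2$.

Remove the light edges indexed by $S$, and fix the potentials $1$ at $s$ and $-1$ at $t$. By symmetry, the harmonic potential takes opposite values $y_i$ and $-y_i$ at $a_i$ and $b_i$. The energy of such a potential is

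$$
4m^5+2\big[\alpha m-2\alpha\mathbf 1^\top y+y^\top(D+\eta W)y\big].
$$

Here $W$ is the adjacency matrix of $\Gamma$, and $D$ is diagonal with entries $1$ on $S$ and $2$ elsewhere. Minimizing over $y$ shows that the effective conductance is $m^5+X$, where

$$
X=\tfrac12(\alpha m-\alpha^2\psi)\in[0,m/2],\qquad\psi=\mathbf 1^\top(D+\eta W)^{-1}\mathbf 1 .
$$

Let $x=D^{-1}\mathbf 1\in\{1,\frac12\}^m$. As $\|W\|=3$, we have $\psi=\mathbf 1^\top x-\eta\,x^\top Wx+O(\eta^2m)$. Since $\Gamma$ is cubic, $x^\top Wx=3\|x\|^2-\frac14\mathrm{cut}(S)$. Thus

$$
\psi=\frac{2-3\eta}4\,m+\frac{2-9\eta}4\,|S|+\frac\eta4\,\mathrm{cut}(S)+O(m^{-3}).
$$

The effective resistance is therefore

$$
m^{-5}-m^{-10}X+O(m^{-13})=r_0+\kappa|S|+\gamma\big(\mathrm{cut}(S)+O(1/m)\big).
$$

Here $r_0\sim m^{-5}$ is an explicit function of $m$, while $\kappa=\alpha^2(2-9\eta)m^{-10}/8$ and $\gamma=\alpha^2m^{-12}/8$.

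We now rescale so that the removal price cancels the term $\kappa|S|$. Put $\rho_*=\sqrt{\tau/(2\kappa\omega)}\ge m^{11}$. Choose an integer multiple $\rho$ of $m^5(m^2-3)$ with $|\rho-\rho_*|\le m^7$. Replace each heavy edge of weight $c$ by a path of $\rho/c$ unit-weight edges; this number is an integer. Give the light edges weight $1/(2\rho)$.

The resulting graph $\mathcal N$ has $\nu\asymp m^3\rho\asymp m^8\sqrt{\tau/\omega}$ vertices, and its $s$–$t$ resistance is $\rho$ times the one above. With $R_0=\rho r_0$ and $\Delta=\omega\rho\gamma\asymp m^{-15}\omega\nu$, the light set $F$ indexed by $S$ satisfies

$$
\tau w(F)-\omega R(F)=-\omega R_0-\Delta\big(\mathrm{cut}(S)+O(1/m)\big)+\Delta\frac\kappa\gamma\Big(\frac{\rho_*^2}{\rho^2}-1\Big)|S| .
$$

The last term is $\Delta\cdot O(m^2\cdot m^{-4}\cdot m)=O(\Delta/m)$. Minimizing over $S$ proves (3.1). ∎

*Proof of Lemma 3.4.* The matrix of the quadratic form in the denominator has inverse $(R+\min\{i,j\})_{i,j=0}^\ell$. This gives the first equality.

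The matrix $(\min\{i,j\})_{i,j=1}^q$ is the inverse of the grounded Laplacian of a unit-weight path. Its norm is

$$\Big(4\sin^2\frac\pi{4q+2}\Big)^{-1}=\frac{4q^2}{\pi^2}+O(q).$$

For an integer $R\ge0$, the matrix of the lemma is a principal block of this matrix with $q=\ell+R$, and the complementary block has trace at most $R^2$. So (3.2) gives the second equality. It extends to real $R$ because $\chi$ is nondecreasing in $R$. ∎

## Appendix B. Proofs of Lemmas 3.7–3.9

*Proof of Lemma 3.7.* Let $\lambda=\lambda_{\min}(M+P)\in[0,b]$. The matrix $M+P-\lambda I$ is positive semidefinite and singular. Its lower block $Y=M_{22}+P_{22}-\lambda I$ satisfies $Y\succeq\frac g2I$. Taking the Schur complement gives $\lambda=\lambda_{\min}(P_{11}-P_{12}Y^{-1}P_{21})$. Both estimates follow from $\|Y^{-1}\|\le2/g$ and $\|Y^{-1}-M_{22}^{-1}\|\le2b/g^2$. ∎

*Proof of Lemma 3.8.* Put $\eta=m^{-2}$ and $\delta=m^{-6}$. The vertices of $B$ are $0,1,\dots,m$. For $1\le i<j\le m$, give $ij$ the weight $1/m-\eta$ if it is an edge of $\Gamma$, and $1/m$ otherwise. On $\mathbb R^m$, these edges have Laplacian $\Pi-\eta\mathcal L(\Gamma)$, where $\Pi=I-\mathbf 1\mathbf 1^\top/m$. Give each *spoke* $0i$ the weight $\delta$. Then $\|\mathcal L(B)\|\le1+\delta(m+1)\le2$.

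The unit vector $x=(m,-1,\dots,-1)^\top/\sqrt{m(m+1)}$ is orthogonal to $\mathbf 1$ and satisfies $x_0-x_i=\sqrt{\tau'}$. Thus $\lambda_2(B)\le\tau'\delta m$, which is less than the price of any edge other than a spoke. So a minimizing $F$ contains only spokes.

Let $S$ index the spokes that are kept, and let $z\in\{0,1\}^m$ be its indicator. Apply Lemma 3.7 on $\mathbf 1^\perp$, with $M$ the Laplacian of the non-spokes and $P$ that of the kept spokes. The kernel is spanned by $x$, and its complement is $\{y:y_0=0,\ \mathbf 1^\top y=0\}$. On this complement, $M=I-\eta\mathcal L(\Gamma)\succeq\frac12I$. Moreover,

$$P_{11}=\tau'\delta|S|,\qquad P_{21}=-\delta\sqrt{\tau'}\,\Pi z,\qquad\|P\|\le\delta(m+1).$$

Expanding $(I-\eta\mathcal L(\Gamma))^{-1}$ to first order and adding the price $\tau'\delta(m-|S|)$, we obtain

$$
\lambda_2(B-F)+\tau'w(F)=\tau'\delta m-\tau'\delta^2\big(\|\Pi z\|^2+\eta\,\mathrm{cut}(S)\big)+O(\delta^2\eta^2m+\delta^3m^3).
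$$

The error is $O(m^{-15})$. We have $\|\Pi z\|^2=|S|(m-|S|)/m\le m/4$ and $\mathrm{cut}(S)\le K^*$. A maximum cut with $|S|=m/2$ attains both bounds, which proves the lemma. ∎

*Proof of Lemma 3.9.* Since $1<1/\theta<\ell$, there is a unique $q\in(0,1)$ with $\sum_{i=0}^{\ell-1}q^{2i}=1/\theta$. It can be approximated by bisection. Put $\phi_0=0$ and $\phi_j=\sqrt\theta\,q^{\ell-j}$ for $j\geq1$, and give the $j$-th edge the weight

$$
w_j=\frac{\phi_j+\dots+\phi_\ell}{\phi_j-\phi_{j-1}} .
$$

Then $\|\phi\|=1$ and $\mathcal L_o\phi=\phi$, which proves (b).

We have $1-q\le1-q^2=\theta(1-q^{2\ell})\le\theta$. Hence $w_j\ge1/(1-q)\ge1/\theta$ for $j\ge2$, while $w_1\ge\ell\ge1/\theta$. Since $\ell-1\le2/\theta$, we also have

$$
\phi_1^2\ge\theta(1-\theta)^{2/\theta}\ge\theta(1-\theta)^2/e^2 .
$$

Next, $\ell q^{2(\ell-1)}\le1/\theta\le\ell/2$, so Bernoulli's inequality gives $1-q\ge1/(4\ell)$. Therefore $w_j\le4\ell^{3/2}/\phi_1$ for all $j$, which proves (a).

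Finally, let $y\perp\phi$ be a unit vector, and write $y_j=\phi_ju_j$. The $u_j$ take both signs and $\max_j|u_j|\ge1$, so $\sum_{j\geq2}|u_j-u_{j-1}|\ge1$. The identity $\mathcal L_o\phi=\phi$ and the Cauchy–Schwarz inequality give

$$
y^\top(\mathcal L_o-I)y=\sum_{j=2}^\ell w_j\phi_{j-1}\phi_j(u_j-u_{j-1})^2\ge\frac{\phi_1^2}\ell\ge\frac{\theta(1-\theta)^2}{8\ell}.
$$

This proves (c). ∎
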